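\documentclass{amsart}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title[Phase transition in an inhibitory chain]{A nearest-neighbor chain of inhibitory neurons with positive rates and two invariant measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the purely inhibitory network of Goncalves \cite{Gon}, with neurons indexed by $\Z$, nearest-neighbor interactions and spiking rates in $[\beta_*,\beta^*]$, where $\beta_*>0$. The network is ergodic when $\delta=\beta_*/(\beta^*-\beta_*)$ is large. For small $\delta$ its clan of ancestors can survive, but this leaves open whether ergodicity can be lost. We show that it can. We construct a chain with two alternating types of neurons which has a unique invariant measure for $\delta>2$ and, for every sufficiently small $\delta>0$, two invariant measures with different firing rates.
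The main step is a simulation theorem: every one-dimensional asynchronous cellular automaton is simulated, with arbitrarily rare errors, by a chain of this kind, although a neuron has only one real state variable and loses it at each spike. We apply this to the fault-tolerant automaton of G\'acs. The drifts and weights are designed for the purpose, and the case of identical neurons remains open.
\end{abstract}

\maketitle

\section{Introduction}

Can a line of noisy neurons, each of which only inhibits its two neighbors, remember something forever? We study this question in the model of Goncalves \cite{Gon}, which extends the model of Cottrell \cite{Cot} and Fricker et al.\ \cite{FRST}. Each neuron carries a state of inhibition. This state decays along a deterministic flow, increases when a neighbor spikes, and is reset when the neuron itself spikes. The spiking rate is a non-increasing function of the state, with values in $[\beta_*,\beta^*]$.

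For neurons indexed by $\Z$, Goncalves explores the past of a neuron by a clan of ancestors, in the spirit of Galves and L\"ocherbach \cite{GL}. She shows that the exploration stops when $\delta=\beta_*/(\beta^*-\beta_*)$ is large, which gives perfect simulation and ergodicity. She also shows that it may go on forever when $\delta$ is small. The second statement concerns the algorithm: the clan depends only on $\beta_*$ and $\beta^*$, and it survives even if the weights are negligible. It does not tell us whether the network has a phase transition.

There are good reasons to expect none. The firing patterns studied in \cite{Cot} and by Karpelevich et al.\ \cite{KMR} rely on neurons that are silenced forever. The transitions found for excitatory networks by Ferrari et al.\ \cite{FGGL} and Nascimento \cite{Nas} rely on an absorbing silent state. Neither is available when $\beta_*>0$, since every neuron is then wiped at rate $\beta_*$ whatever its neighbors do. Moreover, Gray \cite{Gray} proved that attractive nearest-neighbor spin systems on $\Z$ with positive rates are ergodic, and on a bipartite graph inhibition is the natural analogue of attraction. See G{\l}uchowski and Menz \cite{GM} for recent work on this positive rates problem. The known counterexample, due to G\'acs \cite{Gacs}, is a cellular automaton with an enormous alphabet and a rule that is free to do anything. In our setting a neuron sends only identical inhibitory pulses, it sends each of them to both neighbors, and it forgets its state in doing so. There is also no second path along which a signal could pass it.

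In the present work we prove that the phase transition nevertheless occurs in this model, for a suitable chain of period two (Theorem \ref{th:main}). To our knowledge, this is the first example of non-uniqueness for the model with $\beta_*>0$. It shows that no ergodicity theorem can cover all nearest-neighbor chains and all $\delta>0$, even if the parameters are assumed periodic.

Firstly, we show that two neurons suffice to build an arbitrary finite automaton. One of them is a clock, and the other one is a processor which the clock keeps just short of spiking. The automaton's state is stored in the time lag between the two. A spike erases the state of one neuron, but it does not erase this lag. The transition table is written into the drift of the processor. Secondly, we let such pairs read the states of both neighboring pairs from their firing rates, without any synchronization, and we show that a pair resumes correct operation from an arbitrary state. This gives the simulation theorem (Theorem \ref{th:sim}), whose proof is self-contained. The error correction over unbounded distances is then supplied by G\'acs's theorem, which we quote.

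The idea of storing data in the phase of a neuron relative to a pacemaker is due to Maass \cite{Maass}, who used excitation, inhibition and a free choice of the wiring. Fault-tolerant automata have also been embedded in physical models, for instance by Stahl et al.\ \cite{SLK}.

Section 2 contains the model and the statements. We build the chain in Section 3 and analyze it in the absence of faults in Section 4. In Section 5 we estimate the probability of faults and prove both theorems.

\section{The model}

\subsection{Description of the model}
Let $X_t^i\in[0,\infty)$ be the state of inhibition of neuron $i\in\Z$. Between jumps it solves $\dot x=-\alpha_i(x)$. Neuron $i$ spikes at rate $\beta(X^i_{t-})$. At a spike,
\begin{itemize}
\item $X^i$ is replaced by an independent value with law $F^i$;
\item $X^{i-1}$ and $X^{i+1}$ increase by $W_{i\to i-1}$ and $W_{i\to i+1}$.
\end{itemize}
All neurons have the same rate function
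\[
\beta(x)=\lambda\,(\delta+b(x)),
\]
where $\lambda,\delta>0$ and $b$ is continuous and non-increasing, with $b(0)=1$ and $b(x)=0$ for large $x$. Thus $\beta_*=\lambda\delta$ and $\beta^*-\beta_*=\lambda$, and $\delta$ is the ratio of \cite{Gon}.

\begin{definition}
An \emph{alternating chain} is a choice of $\lambda$, $b$, and of $\alpha_i$, $F^i$, $W_{i\to i\pm1}$ depending only on the parity of $i$. We require $\alpha_i$ to be locally Lipschitz, zero at $0$ and positive elsewhere, $F^i$ to have finite support, and the weights to be positive. The number $\delta$ is left as a free parameter.
\end{definition}

We use the graphical construction of \cite{Gon}. Each neuron has a Poisson process of \emph{sure points} of rate $\lambda\delta$ and one of \emph{possible points} of rate $\lambda$. A possible point has a uniform mark $v\in[0,1]$, and every point carries a reset value with law $F^i$. All of these are independent. Neuron $i$ spikes at its sure points, and at those possible points for which $v<b(X^i_{t-})$. Almost surely only finitely many points can influence a given $X^i_t$, so this defines the process. We write $(\mathcal F_t)$ for the filtration of the marked points and $N_i(I)$ for the number of spikes of neuron $i$ in a time interval $I$.

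\begin{proposition}\label{pr:basic}
Consider an alternating chain and $\delta>0$.
\begin{enumerate}
\item The process is Feller for the product topology. If the initial configuration is bounded, the family $(X^i_t)_{i\in\Z,\,t\ge0}$ is tight. In particular an invariant probability measure exists.
\item Two copies built from the same marked points satisfy $\PP(X^i_t\ne \tilde X^i_t)\le e^{-\lambda(\delta-2)t}$. Hence for $\delta>2$ the invariant measure is unique and attracts every initial law.
\end{enumerate}
\end{proposition}

\begin{proof}
The value $X_t^i$ is obtained from finitely many initial coordinates by finitely many continuous operations and tests $v<b(x)$. For a given initial configuration, almost surely no test is an equality. This gives the Feller property. Next, $X_t^i\le C(1+Z)$, where $Z$ counts the points of the neurons $i\pm1$ since the last sure point of $i$, or since time $0$. This count is dominated by a geometric variable, which gives tightness. Limit points of Ces\`aro averages are then invariant.

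The two copies agree at $i$ after a sure point of $i$. They can cease to agree there only at a possible point of a neighbor at which they disagree. So $f(t)=\sup_i\PP(X^i_t\neq\tilde X^i_t)$ satisfies
$f(t)\le e^{-\lambda\delta t}+2\lambda\int_0^te^{-\lambda\delta(t-s)}f(s)\,ds$, and Gronwall's lemma concludes.
\end{proof}

The second statement is a form of the subcritical result of \cite{Gon}. Our main result concerns the opposite regime.

\begin{theorem}\label{th:main}
There exist an alternating chain and $\delta_0>0$ with the following properties.
\begin{enumerate}
\item For $\delta>2$ the chain has a unique invariant probability measure.
\item For every $\delta\in(0,\delta_0]$ it has two invariant probability measures $\nu_0,\nu_1$, both invariant under the shift by two sites, in which neuron $1$ has different firing rates:
\[
\int\beta(x^1)\,\nu_0(dx)<\int\beta(x^1)\,\nu_1(dx).
\]
\end{enumerate}
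\end{theorem}

\subsection{Asynchronous automata}
An \emph{automaton} is a finite set $S=S_0\times\{0,1\}$ with a map $\Tr:S^3\to S_0$ such that $\Tr(s_-,s,s_+)$ always differs from the first component of $s$. The second component of a state is its \emph{coin}.

Let $\xi_j(t)\in S$, for $j\in\Z$ and $t\geq0$, be a random family of right-continuous step functions. The \emph{switching times} of $j$ are $0$ and the jump times of $\xi_j$. A \emph{window} is a set $\{j\}\times I$, where $I$ is an interval $(t,t']$ or $[0,t']$. The window \emph{fails} if at least one of the following occurs.
\begin{itemize}
\item[(a)] Some subinterval of $I$ of length $1$ contains no switching time of $j$.
\item[(b)] For two consecutive switching times $\sigma<\sigma'$ of $j$ in $I$, there is no $t\in[\sigma+\frac14,\sigma'-\frac14]$ such that the first component of $\xi_j(\sigma')$ equals $\Tr(\xi_{j-1}(t),\xi_j(t),\xi_{j+1}(t))$.
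\end{itemize}
Note that (b) occurs whenever $\sigma'-\sigma<1/2$. The window \emph{tosses} $c$ if $j$ has at least two switching times in $I$ and the coin of $\xi_j$ at the second one is $c$.

\begin{definition}\label{def:traj}
The process $\xi$ is an \emph{$(\varepsilon,L)$-trajectory} if the following holds for every $u\ge0$. Take any $k+l$ disjoint windows of length at most $L$ that begin at or after $u$, and any $c_1,\dots,c_l\in\{0,1\}$. Given the history of $\xi$ up to time $u$, the probability that the first $k$ windows fail and the others toss $c_1,\dots,c_l$ is at most $\varepsilon^k(\frac12+\varepsilon)^l$.
\end{definition}

\begin{theorem}[G\'acs {\cite[Theorem 6.13]{Gacs}}]\label{th:gacs}
There exist an automaton, a subset $S^+\subset S$, numbers $\varepsilon>0$ and $L<\infty$, and configurations $\xi^0,\xi^1\in S^\Z$ such that, for all $j$ and $t$,
\[
\PP(\xi_j(t)\in S^+)<\tfrac13\qquad\text{resp.}\qquad \PP(\xi_j(t)\in S^+)>\tfrac23
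\]
for every $(\varepsilon,L)$-trajectory started from $\xi^0$, resp.\ from $\xi^1$.
\end{theorem}

G\'acs states this for the trajectories of his primitive variable-period medium, with times between switches in $[\frac12,1]$; see \cite[Sections 6.1, 6.3 and 6.4]{Gacs}. Definition \ref{def:traj} is a restrictive form of his conditions on these times, on the transitions and on the coins. In particular, we require both neighbors to be read at one instant, far from both switching times. We need only this special case. The process $\xi$ need not be Markov, and nothing is assumed about the effect of a failure.

\begin{theorem}\label{th:sim}
Fix an automaton, $\varepsilon>0$, $L<\infty$, an integer $q$ and an injection $\iota:S\to\{1,\dots,q\}$. Put
\[
\omega(s)=1.01+\frac{\iota(s)}{100q}\in(1.01,1.02].
\]
There exist an alternating chain and numbers $n,\Theta,\delta_0>0$ such that the following holds for all $\delta\in(0,\delta_0]$. For every configuration in $S^\Z$, the chain has a bounded initial state for which there is an $(\varepsilon,L)$-trajectory $\xi$ started from that configuration, with $\xi_j(t)$ determined by the paths of $X^{2j}$ and $X^{2j+1}$ up to time $\Theta t$. Moreover, for all $j$ and $t$,
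\begin{equation}\label{eq:rate}
\Big|\,\frac n\Theta\,\EE N_{2j+1}\big((\Theta t,\Theta(t+1)]\big)-\int_t^{t+1}\EE\,\omega(\xi_j(t'))\,dt'\,\Big|\le\frac1{2000}.
\end{equation}
\end{theorem}

\section{Construction of the chain}

We fix the data of Theorem \ref{th:sim} and set
\[
K=10^4q,\qquad E=20qK,\qquad H=2E+1,\qquad G=30qK^2,\qquad M=100qK .
\]

\subsection{The program}
A \emph{program state} is a list $\mu=(s;e_1,\dots,e_c)$ with $s\in S$, $0\le c<100M$ and $e_i\in\{-E,\dots,E\}$. We call $s$ its \emph{label} and the $e_i$ its \emph{readings}. It is \emph{initial} if $c=0$. Given an input $(\zeta,e)\in\{0,1\}\times\{-E,\dots,E\}$, the successor of $\mu$ is computed as follows.

\medskip\noindent\textbf{Algorithm (successor of a program state)}
\begin{enumerate}
\item If $c+1<100M$, append $e$ to the readings and stop.
\item Otherwise, for $g=1,\dots,9$, let $\bar e_g$ be the mean of the $e_i$ over the \emph{batch} $(44+g)M<i\le(45+g)M$. Assign to this batch a pair $(s_-,s_+)\in S^2$ that minimizes
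\begin{equation}\label{eq:decode}
\big|\,\omega(s)(K-\bar e_g)-qK\omega(s_-)-K\omega(s_+)\,\big| .
\end{equation}
\item Select a pair $(s_-,s_+)$ assigned to at least three batches, or any pair if there is none. The successor is the initial state with label $(\Tr(s_-,s,s_+),\zeta)$.
\end{enumerate}
\medskip

All choices are made by fixed rules. The number $qK\omega(s_-)+K\omega(s_+)$ equals a constant plus $100(q\iota(s_-)+\iota(s_+))$. So its values for different pairs differ by at least $100$.

We now write the program as a table with \emph{slots} $0,\dots,Q-1$. The table consists of consecutive \emph{regions} $R_s$, $s\in S$, in order of decreasing $\omega(s)$. The region $R_s$ is made of $5G$ \emph{guard} slots, then one \emph{block} of $2H$ slots for each program state with label $s$, and then $5G$ more guard slots. This defines $Q$, and $Q\ge10G$. The slots of the block of $\mu$ can be written uniquely as
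\[
m(\mu)+\zeta H+e,\qquad \zeta\in\{0,1\},\quad |e|\le E,
\]
for an integer $m(\mu)$. Every slot $k$ has a \emph{target} $\mu_k$. For the slot just displayed, it is the successor of $\mu$ with input $(\zeta,e)$. For a guard slot of $R_s$, it is the initial state with label $s$.

Finally we add $G$ extra slots $k=Q,\dots,Q+G-1$, with $\mu_k=\mu_{k-Q}$. We let $s_k$ be the label of the region that contains $\min(k,Q-1)$.

\subsection{The neurons}
Let $n$ be a large integer and put
\[
h=\frac1n,\qquad p=\frac hQ,\qquad \eta=n^{-3},\qquad \Theta=140Mn,\qquad b(x)=(1-x/\eta)_+ .
\]
After $n$ we shall choose $\lambda$, then a number $\kappa\in(0,\eta]$, and then $\delta_0$.

\emph{Cell} $j$ consists of the \emph{clock} $2j$ and the \emph{processor} $2j+1$. The spikes of a clock are called \emph{ticks}. The weights are
\[
W_{2j\to2j+1}=1-h-p,\quad W_{2j\to2j-1}=p,\quad W_{2j+1\to2j}=K,\quad W_{2j+1\to2j+2}=qKp .
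\]

For each type of neuron we shall specify an open set $\Gamma\subset(\eta,\infty)$, which the flow crosses almost instantly. We take any locally Lipschitz drift with
\begin{equation}\label{eq:alpha}
\alpha(x)=\min(1,x/\eta)\ \text{ off }\Gamma,\qquad \alpha\ge1\ \text{ on }\Gamma,\qquad \int_\Gamma\frac{dx}{\alpha(x)}\le\kappa .
\end{equation}
The \emph{countdown} of a neuron in state $x$ is the Lebesgue measure of $[0,x]\setminus\Gamma$.

For a clock, $\Gamma=(K+\frac12,\infty)$ and the reset value is $1$. Its countdown is $a=\min(x,K+\frac12)$.

For a processor, let $d_k$, for $0\le k<Q+G$, be the unique number such that
\begin{equation}\label{eq:dk}
\begin{gathered}
0\le d_k-\Big(1-\frac1{\omega(s_k)}\Big)-2(Q+G-k)h<h,\\
-d_k+(G-1)p\equiv m(\mu_k)\,p\pmod h .
\end{gathered}
\end{equation}
Then $d_k-d_{k+1}>h$, and $0.009<d_k<0.02$ for large $n$. Put $\ell=d_0$. We represent slot $k$ by the interval
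\[
J_k=[\ell-d_k,\ \ell-d_k+p].
\]
These intervals are disjoint, increase with $k$ and lie in $[0,\ell)$, and $J_0=[0,p]$. The components of $[0,\ell)\setminus\bigcup_kJ_k$ are the \emph{gaps}. Let $r_0=(Q+G)p=h+Gp$ and $y^*=\ell+K+2-r_0$. We take for $\Gamma$ the union of the gaps and $(y^*,\infty)$. The countdown $r$ of the processor then satisfies
\[
r\in[kp,(k+1)p]\ \text{ on }J_k,\qquad r=\min(x-\ell+r_0,\,K+2)\ \text{ for }x\ge\ell .
\]
The processor is reset to the point with countdown $K+1+\zeta Hp$, where $\zeta\in\{0,1\}$ is a fair coin attached to the Poisson point. This completes the description of the chain, which does not depend on $\delta$.

\subsection{Reading the state of a cell}
With $a$ and $r$ the countdowns of cell $j$, we define
\[
z=r-a,\qquad \hat z=\min\big(\max(z,-\tfrac12),\,K+1+h\big),\qquad \pi=\hat z \bmod h\ \in\mathbb R/h\Z .
\]
We call $\pi$ the \emph{pointer}. A tick of the cell at which its processor is below $\ell$ is a \emph{step}. If the processor is then in $J_k$, we say that the step \emph{uses} slot $k$ and \emph{loads} $\mu_k$. The interval $(\tau,\tau']$ between two consecutive steps is a \emph{cycle}.

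The mechanism is the following. An ordinary tick lowers $z$ by about $h$, so it hardly moves the pointer. After about $n$ ticks, one of them finds the processor in the slot which the pointer indicates. This tick lifts it over the gaps, and the position of that slot determines the new value of $z$. The coarse part of this value fixes the length of the next cycle, which the neighbors can feel. Its remainder modulo $h$ is the address of the next block. The small weights then shift the pointer inside this block, and this is how the cell receives its input.

If $R_s=\{k_1,\dots,k_2\}$, the \emph{core} of $s$ is the closed arc $[(k_1+2G)p,(k_2-2G)p]$ of $\mathbb R/h\Z$. Different cores are at least $4Gp$ apart. If $k$ belongs to a block of $R_s$, then $kp$ lies in the core of $s$, at distance at least $3Gp$ from its complement.

Let $\bar\xi_j(t)$ be the label of the last core visited by the pointer of cell $j$ up to time $t$. The pointer is c\`adl\`ag and the cores are closed and separated, so $\bar\xi_j$ is an adapted right-continuous step function. We call its jumps \emph{switches}, and we set $\xi_j(t)=\bar\xi_j(\Theta t)$.

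To start cell $j$ with label $s$, we pick a guard slot $k$ of $R_s$ and set $X_0^{2j}=1$ and $X_0^{2j+1}=\ell-d_k+1-h-p$. This is the state just after a step that uses $k$. We count time $0$ as such a step, and as a switch.

\section{The chain in the absence of faults}

A cell is \emph{calm} in a time interval $I$ if
\begin{itemize}
\item[(C1)] its two neurons have no sure point in $I$;
\item[(C2)] each of them has a possible point with mark at most $1/2$ in every subinterval of $I$ of length $\eta$;
\item[(C3)] no possible point of its clock in $I$ finds its processor in a gap.
\end{itemize}
This section is deterministic, and \emph{nothing is assumed about the state at the beginning of $I$}. All statements concern times in $I$. When we say that something happens within a given time, we mean that it does so if $I$ lasts that long. The symbols $O$ and $o$ refer to $n\to\infty$ with the program fixed. They are uniform in the states, in $\lambda$, in $\kappa\le\eta$ and in $\delta$. We take $n$ large enough throughout.

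\subsection{Effect of a single spike}
Suppose that the cells $j-1,j,j+1$ are calm. By (C1), a neuron spikes only when its countdown is below $\eta$, and countdowns decrease at speed at most $1$. So the ticks of a clock are at least $1-\eta$ apart, and the spikes of a processor are at least $K$ apart.

A countdown decreases at speed exactly $1$ unless the neuron is in $\Gamma\cup[0,\eta]$. Between two jumps of its state, a neuron spends time at most $\kappa$ in $\Gamma$. It spends time at most $2\eta$ in $[0,\eta]$, because after time $\eta$ there we have $b>1/2$ and (C2) forces a spike. Over a time $O(n)$, the two neurons of cell $j$ jump $O(n)$ times. So these delays add up to $O(n\eta)=o(p)$, and so do all the terms $O(\eta)$ below. Up to this error, $z$ is constant between jumps.

Apart from steps, four events affect cell $j$. We call a spike of neuron $2j+1$ an \emph{own spike}, a spike of $2j-1$ a \emph{left spike}, and a spike of $2j+2$ a \emph{right tick}. The word tick alone refers to neuron $2j$. Below, $\theta$ denotes a number in $[0,1]$.
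\begin{itemize}
\item[(E1)] \emph{A tick that is not a step} sets $z$ to $\min(r-p,K+1+h)-h\ge(G-1)p$, where $r\geq r_0$ is the value before the tick. So $\hat z$ changes by $-h-\theta p+O(\eta)$, with $\theta=1$ if $r\le K+1$.
\item[(E2)] \emph{An own spike} sets $z$ to $1+\zeta Hp-\min(a,\frac12)\in[\frac12,1+Hp]$. So $\hat z$ changes by $1+\zeta Hp+O(\eta)$. Note that $1=nh$.
\item[(E3)] \emph{A left spike} changes $\hat z$ by $-\theta qKp$. Here $\theta=1$ if the clock stays below $K+\frac12$ and $\hat z=z$ before and after.
\item[(E4)] \emph{A right tick} changes $\hat z$ by $\theta p$. Here $\theta=1$ if the processor is in $[\ell,y^*-p]$ and $\hat z=z$ before and after.
\end{itemize}
By (C3), every step uses some slot $k$. Just before it, $z\in[kp-\eta,(k+1)p]$. Just after it, $a=1$ and the processor is in $[\ell,y^*]$, so that
\begin{equation}\label{eq:step}
z=-d_k+(G-1)p+\theta p,\qquad\text{and hence}\qquad \pi=m(\mu_k)\,p+\theta p
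\end{equation}
by \eqref{eq:dk}.

\subsection{Cycles}
A \emph{descent} begins at an own spike or at a tick that is not a step, and ends at the next step.

\begin{lemma}\label{le:descent}
Suppose that the cells $j-1,j,j+1$ are calm in $I$. Then cell $j$ has the following properties.
\begin{enumerate}
\item There is no further own spike during a descent. If the processor is below $\ell$ at some time of a descent, the descent ends within time $2$.
\item A step is followed within time $1$, and before the next tick, by an own spike. This spike raises $a$ by exactly $K$, to a value below $K+\frac14$.
\item Every subinterval of length $2Kn$ contains a step, and a cycle lasts at most $2n$. Own spikes are at least $n/3$ apart.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) After (E1) or (E2) we have $z\ge(G-1)p$. Unless there is an own spike, the next tick comes within time $K+1$. Meanwhile there are at most two left spikes, so $r\ge z\ge(G-1-2qK)p-o(p)>\eta$. Thus there is no own spike before the next tick, and we can repeat the argument. Consecutive ticks of a descent are therefore $1+o(1)$ apart, with at most two right ticks and one left spike between them.

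Suppose that $r\le r_0$ at some time of a descent. We have $r_0\le1.1h$, and the processor does not spike. So a tick comes within time $2h$, and it finds $r\le r_0+p$. If it is not a step, it leaves $z\le Gp$. At the following tick $z\le(G+2)p+o(p)<r_0-\eta$, so that tick is a step.

(2) By \eqref{eq:step}, after a step we have $a=1$ and $0.97<r<0.995$. The processor therefore spikes first, at a time when $a<0.04$.

(3) From one tick of a descent to the next, $\hat z$ decreases by at least $h-2p-o(p)$ and at most $h+p+qKp+o(p)$. Both bounds lie between $0.9h$ and $1.1h$. A tick is a step if $z<r_0-\eta$, and it is not a step if $z\geq r_0$. So a descent that begins with $\hat z=z_0$ lasts between $z_0n/1.1-O(1)$ and $z_0n/0.9+O(1)$. From any time, a tick or an own spike comes within time $K+1$. We always have $z_0\le K+2$, and $z_0\in[\frac12,1+Hp]$ after an own spike. The three claims follow.
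\end{proof}

From now on suppose that the cells $j-2,\dots,j+2$ are calm. Lemma \ref{le:descent} then applies to the cells $j-1$, $j$ and $j+1$. Let $i\in\{j,j+1\}$, and let $a_i$ be the countdown of clock $2i$. Consider an interval $(t,t']\subset I$ of length $O(n)$. In it, the processor $2i-1$ spikes $O(1)$ times, with total effect $o(1)$ on $a_i$. Adding up the changes of $a_i$, we obtain
\begin{equation}\label{eq:count}
N_{2i}=(t'-t)-\theta KN_{2i+1}+a_i(t')-a_i(t)+o(1),
\end{equation}
where all counts refer to $(t,t']$. Here $|a_i(t')-a_i(t)|\le K+\frac12$. By Lemma \ref{le:descent}(2), $\theta=1$ if cell $i$ has made a step in $I$ at or before time $t$.

\begin{lemma}\label{le:pointer}
Suppose that the cells $j-2,\dots,j+2$ are calm in $I$.
\begin{enumerate}
\item If $(t,t']\subset I$ contains no step of cell $j$, then $\pi(t)$ and $\pi(t')$ are at distance at most $Gp/2$.
\item Let $(\tau,\tau']$ be a cycle of cell $j$, with $\tau,\tau'\in I$. Let $k$ be the slot used at $\tau$, and $\zeta$ the coin of the own spike in this cycle. Then
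\begin{equation}\label{eq:length}
\tau'-\tau=\frac{n}{\omega(s_k)}+O(1)\in(0.98n,\,n).
\end{equation}
The step at $\tau'$ uses the slot $m(\mu_k)+\zeta H+e$ of the block of $\mu_k$, where, with counts over $(\tau,\tau']$,
\begin{equation}\label{eq:reading}
\big|\,e-\big(N_{2j+2}-N_{2j}-qKN_{2j-1}\big)\big|\le10 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $t''$ be the first time after $t$ that is an own spike or the second tick after $t$. If there is no such time in $(t,t']$, put $t''=t'$. Then $t''-t\le K+3$. The interval $(t,t'']$ contains at most two ticks, one own spike, two left spikes and $K+5$ right ticks. By (E1)--(E4), they move the pointer by at most $50qKp$.

The interval $(t'',t']$ is part of a descent. At $t''$ we have either $z\le1+Hp$, by (E2), or $z\le K+1-0.9h$, by (E1) and the decrease between two ticks. Hence throughout $(t'',t']$ we have $0<z\le K+1-h/2$ and $r\le K+2-h/2$. So $\theta=1$ for every tick. Also $\theta=1$ for every right tick that finds the processor at or above $\ell$, and by Lemma \ref{le:descent}(1) at most three do not. Thus on $(t'',t']$ the pointer moves by at most
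\[
\big(|N_{2j+2}-N_{2j}|+qKN_{2j-1}+3+o(1)\big)\,p .
\]
By Lemma \ref{le:descent}(3), $t'-t''\le2Kn$ and $N_{2j-1},N_{2j+3}\le6K+1$. By \eqref{eq:count}, $|N_{2j+2}-N_{2j}|\le K(6K+1)+2K+2$. The total displacement is at most $13qK^2p\le Gp/2$.

(2) The cycle contains exactly one own spike. Throughout it, $\hat z=z$ and both neurons stay below their upper limits $K+\frac12$ and $y^*$. So $\theta=1$ for all left spikes and for the $N_{2j}-1$ ticks that are not steps. The same holds for all right ticks except at most two before the own spike and three before $\tau'$.

Let $k'$ be the slot used at $\tau'$. We start from \eqref{eq:step}, add up (E1)--(E4), and use $z(\tau'-)\in[k'p-\eta,(k'+1)p]$. This gives $k'\equiv m(\mu_k)+\zeta H+e \pmod Q$ for an integer $e$ that satisfies \eqref{eq:reading}.

The cycle lasts at most $2n$, so $N_{2j-1},N_{2j+3}\le7$. By \eqref{eq:count},
\[
N_{2j}=\tau'-\tau-K+o(1),\qquad |N_{2j+2}-(\tau'-\tau)|\le8K+1 .
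\]
Hence $|e|\le7qK+9K+12\le E$. The slots of a block lie between $5G$ and $Q-5G$, and $0\le k'<Q+G$. So the congruence is an equality.

Finally, the same sum taken in $\mathbb R$ instead of $\mathbb R/h\Z$ gives $1-d_k-hN_{2j}=O(h)$. Together with \eqref{eq:dk}, this proves \eqref{eq:length}.
\end{proof}

\subsection{Switches}
A fault may leave the pointer anywhere, for instance on the border between two regions. The guards ensure that the very next switch is nevertheless followed by a complete run of the program.

\begin{lemma}\label{le:switch}
Suppose that the cells $j-2,\dots,j+2$ are calm in $I$.
\begin{enumerate}
\item After its first step in $I$, cell $j$ executes the program. That is, if a step loads $\mu$, then $\bar\xi_j$ equals the label of $\mu$ until the next step, and that step uses the block of $\mu$ and loads a successor of $\mu$.
\item Let $\sigma\in I$ be a switch of cell $j$ to the label $s$. The first step at or after $\sigma$ loads the initial state with label $s$. The next switch occurs exactly $100M$ cycles after this step, at a time $\sigma'$ with $98Mn\le\sigma'-\sigma\le100Mn$.
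\item Every subinterval of length $100Mn$ contains a switch.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:step}, a step that loads $\mu$ puts the pointer in the core of the label of $\mu$, at distance at least $(3G-1)p$ from its complement. So (1) follows from Lemma \ref{le:pointer}. The label changes exactly when the algorithm reaches its third instruction, since $\Tr$ always changes the first component. Now (3) follows from \eqref{eq:length} and Lemma \ref{le:descent}(3).

For (2), the case $\sigma=0$ holds by construction. Suppose next that $\sigma>0$ is a step. If it uses a guard slot or an extra slot, it loads an initial state. If it uses a block, then just before $\sigma$ the pointer is in the core of the label of this block. As $\sigma$ is a switch, the loaded state has a different label, and so it is initial. In both cases its label is $s$.

Suppose now that $\sigma$ is not a step. The pointer is in the core of $s$ at time $\sigma$, and outside it at a time $t$ slightly before $\sigma$. By Lemma \ref{le:pointer}(1), until the next step it stays within $Gp/2$ of both $\pi(t)$ and $\pi(\sigma)$. In particular it meets no other core. If that step uses slot $k$, then $kp$ is within $Gp$ of the core of $s$ and also within $Gp$ of its complement. So $k$ is a guard slot of $R_s$, and the step loads the initial state with label $s$.

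The rest follows from (1), from \eqref{eq:length} and from $2Kn\le Mn/50$.
\end{proof}

We say that $\{j\}\times I$ is \emph{quiet} if the cells $j-3,\dots,j+3$ are calm in $I$.

\begin{proposition}\label{pr:quiet}
Suppose that $\{j\}\times I$ is quiet.
\begin{enumerate}
\item The window $\{j\}\times\Theta^{-1}I$ of the process $\xi$ does not fail.
\item If $\sigma<\sigma'$ are consecutive switches of $j$ in $I$, the coin of $\bar\xi_j(\sigma')$ is the coin $\zeta$ of the last own spike before $\sigma'$.
\item If $I$ has length $\Theta$, then $\big|N_{2j+1}(I)-n^{-1}\int_I\omega(\bar\xi_j(t))\,dt\big|\le3K$.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma \ref{le:switch} applies to the cells $j-1$, $j$ and $j+1$. Its third part excludes failure (a), since $100Mn<\Theta$. Statement (2) follows from Lemma \ref{le:pointer}(2) and the last instruction of the algorithm.

To exclude failure (b), let $\sigma<\sigma'$ be consecutive switches of $j$ in $I$, and put $s=\bar\xi_j(\sigma)$. The reading $e_i$ is taken at the end of the $i$-th cycle after the initial state is loaded. So each batch corresponds to an interval made of $M$ cycles, of length $T=Mn/\omega(s)+O(1)$. The nine intervals together have length less than $9Mn$. They lie at distance at least $44Mn>\Theta/4$ from both $\sigma$ and $\sigma'$. By Lemma \ref{le:switch}(2), each of the cells $j\pm1$ switches at most once during them. Call a batch \emph{clean} if neither cell switches during it. At least seven batches are clean.

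Consider a clean batch, and let $s_\pm$ be the constant values of $\bar\xi_{j\pm1}$ during it. Both neighbors made their first step in $I$ long before. By Lemma \ref{le:switch}(1) and \eqref{eq:length}, their cycles that begin during the batch last $n/\omega(s_\pm)+O(1)$. By Lemma \ref{le:descent}(2), their processors spike once per cycle, within time $1$ of its beginning. Therefore, with counts over the batch,
\[
\Big|N_{2j-1}-M\frac{\omega(s_-)}{\omega(s)}\Big|\le4,\qquad \Big|N_{2j+3}-M\frac{\omega(s_+)}{\omega(s)}\Big|\le4 .
\]
By \eqref{eq:count} with $\theta=1$, we have $N_{2j}=T-KM+o(1)$ and $|N_{2j+2}-T+KN_{2j+3}|\le K+1$. Summing \eqref{eq:reading} over the $M$ cycles gives
\[
\Big|K-\bar e_g-\frac{qK\omega(s_-)+K\omega(s_+)}{\omega(s)}\Big|\le10+\frac{4qK+5K+2}{M}\le11 .
\]
So \eqref{eq:decode} is at most $12$ for the true pair and at least $88$ for every other pair. A clean batch is thus assigned the true pair.

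The clean batches show at most three different pairs, so some pair is assigned to at least three batches. Any such pair is assigned to a clean batch, because at most two batches are not clean. Hence the selected pair equals $(\bar\xi_{j-1}(t),\bar\xi_{j+1}(t))$ for some $t\in[\sigma+\Theta/4,\sigma'-\Theta/4]$. This proves (1).

For (3), the time before the first step contains at most one own spike and contributes at most $2.04K$ to $n^{-1}\int\omega$. Each later cycle contains one own spike and, by \eqref{eq:length}, contributes $1+O(1/n)$. The only exceptions are the first cycle, an incomplete last cycle, and at most two cycles that begin with a switch. Each of them causes an error of at most $2$. There are $O(1)$ cycles, so the total error is at most $3K$.
\end{proof}

\section{Simulation and phase transition}

We now fix $n$ so large that the results of Section 4 hold. We may assume that $L\ge1$.

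\subsection{Probability of faults}

\begin{lemma}\label{le:prob}
For every $\varepsilon_0>0$ one can choose $\lambda$, $\kappa$ and $\delta_0$ with $\lambda\delta_0\le\varepsilon_0$ such that the following holds for $\delta\le\delta_0$. Take any $k$ disjoint windows of length at most $L\Theta$ that begin at or after time $u$. Then
\[
\PP(\text{none of them is quiet}\mid\mathcal F_u)\le\varepsilon_0^{\,k}.
\]
\end{lemma}

\begin{proof}
Keep $k'\ge k/9$ of the windows whose cell indices are congruent modulo $9$. Enlarge each remaining window $\{j\}\times I$ to $\{j-4,\dots,j+4\}\times I$. The enlarged windows are disjoint. Let $\varepsilon_1>0$ be small.

Say that a window has a fault of the first kind if (C1) or (C2) fails somewhere in its enlargement. These events are independent of each other and of $\mathcal F_u$. Each has probability at most
\[
18\,\lambda\delta L\Theta+18\,(2L\Theta/\eta+1)\,e^{-\lambda\eta/4}.
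\]
This is at most $\varepsilon_1$ if we choose $\lambda$ large and then $\delta_0$ small.

Next let $D$ count the possible points that violate (C3) in the cells $j-3,\dots,j+3$ during $I$, up to the first sure point in the enlarged window. Say that there is a fault of the second kind if $D\ge1$. A window that is not quiet has a fault of one of the two kinds.

Before the first sure point, the spikes of each neuron are at least $1/2$ apart. So the state of each of the seven processors jumps at most $3(2L\Theta+1)$ times. By \eqref{eq:alpha}, it spends time at most $\kappa(6L\Theta+4)$ in the gaps. Hence the compensator $A$ of $D$ is continuous and bounded by $7\lambda\kappa(6L\Theta+4)$. This is at most $\varepsilon_1$ if we choose $\kappa$ small.

The counting processes $D$ of different windows have no common jumps. So, for any $k''$ of the windows, the product of the processes $(1+1/\varepsilon_1)^{D_t}\exp(-A_t/\varepsilon_1)$ is a non-negative local martingale, equal to $1$ at time $u$. By Markov's inequality, the conditional probability that all these windows have a fault of the second kind is at most $(3\varepsilon_1)^{k''}$.

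If none of the $k'$ windows is quiet, at least half of them have a fault of the same kind. This has conditional probability at most $2\cdot2^{k'}(3\varepsilon_1)^{k'/2}\le(4\sqrt{3\varepsilon_1})^{k/9}$. For small $\varepsilon_1$ this is at most $\varepsilon_0^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sim}]
We work in the time scale of the chain. Take $k+l$ disjoint windows as in Definition \ref{def:traj}. By Proposition \ref{pr:quiet}(1), a window that fails is not quiet.

Consider the $i$-th of the last $l$ windows, say $\{j\}\times I$. Wait for the first switch of $j$ in $I$, then for a step that loads a state with $100M-1$ readings, and then for the next own spike. Let $\tau_i$ be the time of this spike if it lies in $I$, and $\tau_i=\infty$ otherwise. Let $C_i$ be the event that $\tau_i<\infty$ and that the coin $\zeta$ of this spike is $c_i$. By Lemma \ref{le:switch} and Proposition \ref{pr:quiet}(2), if the window tosses $c_i$, then either $C_i$ occurs or the window is not quiet.

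The finite $\tau_i$ are distinct stopping times, and each of them is determined before its own coin is looked at. Revealing these coins in chronological order, we see that any $l'$ of the events $C_i$ occur together with conditional probability at most $2^{-l'}$.

Fix $\gamma\in(0,1)$. By H\"older's inequality and Lemma \ref{le:prob}, the conditional probability that $k'$ given windows are not quiet and $l'$ given events $C_i$ occur is at most $\varepsilon_0^{\gamma k'}2^{-(1-\gamma)l'}$. We sum over the two alternatives for each of the last $l$ windows. The probability in Definition \ref{def:traj}, conditioned on the larger $\sigma$-field of the marked points, is then at most
\[
(\varepsilon_0^\gamma)^k\,\big(2^{\gamma-1}+\varepsilon_0^\gamma\big)^l .
\]
Choosing first $\gamma$ and then $\varepsilon_0$ small, we find that $\xi$ is an $(\varepsilon,L)$-trajectory.

It remains to prove \eqref{eq:rate}. Let $I$ have length $\Theta$. If $\{j\}\times I$ is quiet, Proposition \ref{pr:quiet}(3) shows that $\frac n\Theta N_{2j+1}(I)$ differs from the mean of $\omega(\bar\xi_j)$ over $I$ by at most $3K/(140M)\le1/4000$. In every case, $N_{2j+1}(I)$ is at most $1+\Theta$ plus the number of sure points of this neuron in $I$. Indeed, a spike at a possible point comes at least time $K$ after the previous spike. So the event that the window is not quiet contributes at most $(2n+2)\varepsilon_0+n\lambda\delta$ to the left side of \eqref{eq:rate}. Since $n$ is already fixed and $\lambda\delta\le\varepsilon_0$, this is below $1/4000$ for small $\varepsilon_0$.
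\end{proof}

\subsection{Two invariant measures}

\begin{proof}[Proof of Theorem \ref{th:main}]
Take the automaton, the set $S^+$ and the numbers $\varepsilon,L$ of Theorem \ref{th:gacs}. Put $q=10|S|$. Choose an injection $\iota$ that maps $S\setminus S^+$ into $\{1,\dots,|S|\}$ and $S^+$ into $\{9|S|+1,\dots,10|S|\}$. Then
\[
\omega\in(1.01,\,1.011]\ \text{ off }S^+,\qquad \omega\in(1.019,\,1.02]\ \text{ on }S^+ .
\]
Let the chain and $\delta_0$ be given by Theorem \ref{th:sim}. The first statement is Proposition \ref{pr:basic}(2).

Let $\delta\le\delta_0$, and start the chain from the state that encodes $\xi^0$ or $\xi^1$. By Theorem \ref{th:gacs}, for all $j$ and $t$, we have $\EE\,\omega(\xi_j(t))\le1.014$ in the first case and $\EE\,\omega(\xi_j(t))\ge1.016$ in the second. We also have $\EE N_i(I)=\int_I\EE\beta(X^i_t)\,dt$. So by \eqref{eq:rate}, for every $j$ and every positive integer $m$, the mean of $\EE\beta(X_t^{2j+1})$ over $t\in[0,m\Theta]$ is at most $1.0145/n$ in the first case and at least $1.0155/n$ in the second.

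In each case, average the law of $(X_t^{i+2j})_{i\in\Z}$ over $t\in[0,m\Theta]$ and $j\in\{1,\dots,m\}$. By Proposition \ref{pr:basic}(1), these averages have a limit point as $m\to\infty$. It is invariant for the dynamics and under the shift by two sites. Call the two limit points $\nu_0$ and $\nu_1$. As $\beta$ is bounded and continuous,
\[
\int\beta(x^1)\,\nu_0(dx)\le\frac{1.0145}{n}<\frac{1.0155}{n}\le\int\beta(x^1)\,\nu_1(dx).\qedhere
\]
\end{proof}

\begin{remark}
For this chain and $\delta\le\delta_0$, the failure of the backward procedure of \cite{Gon} cannot be repaired by a better exploration. Suppose that, almost surely, the marked points of a sufficiently long past determined each $X^i_0$ regardless of the earlier state. Then the invariant measure would be unique, contrary to Theorem \ref{th:main}.
\end{remark}

\begin{remark}
Theorem \ref{th:main} is an existence result. The drift of the processors encodes G\'acs's rule, and $\delta_0$ is extremely small. We do not claim that the set of values of $\delta$ with a unique invariant measure is a half-line. We do not know whether a nearest-neighbor chain of identical neurons can have two invariant measures, nor whether this can happen with the linear drift $\alpha(x)=x$ used in the simulations of \cite{Gon}.
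\end{remark}

\end{document}
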